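# Efficient estimation of the colocated correlation of a bivariate Gaussian process from its scatterplot under fixed domain asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bivariate Gaussian process with separable exponential covariance is sampled on a grid of mesh $1/n$ in a fixed interval. Only the scatterplot is kept, that is, the pairs of values without their sites or their order. We first show that the Fisher information is then at most of order $n/\log n$. Next we estimate all three microergodic parameters at the matching rate. Finally we show that the optimal asymptotic variance for the colocated correlation $\rho$ is $24\pi^{-2}(1-\rho^2)^2(\log n)/n$, and we construct an asymptotically normal estimator that attains it.

## 1. Introduction

Two spatial variables measured at the same sites are commonly modelled by a bivariate Gaussian process, and their association is summarized by the colocated correlation $\rho$. Under fixed domain asymptotics the sites fill a bounded region, and only the microergodic covariance parameters can be estimated consistently [17].

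For the univariate exponential model on an interval, the microergodic parameter is the product of the variance and the decay rate. Its maximum likelihood estimator (MLE) is asymptotically normal [20]. Velandia, Bachoc, Bevilacqua, Gendre and Loubes [19] treat the separable bivariate model. They show that $\theta\sigma_1^2$, $\theta\sigma_2^2$ and $\rho$ are microergodic, and that the MLE of $\rho$ has asymptotic variance $(1-\rho^2)^2/n$, wherever the sites are placed. Later work gives conditions for equivalence of measures in other multivariate models [1], and local asymptotic normality for spectral tail parameters [16].

All these results assume that the site of each observation is known. Yet the limit law in [19] does not involve the sites, and $\rho$ is the parameter that one usually judges from a scatterplot of one variable against the other. How well can $\rho$ be estimated from the scatterplot alone? The sample correlation fails, since on a fixed domain it has a random limit. This is Yule's nonsense correlation [8].

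The closest earlier problem known to us is that of the broken sample [5, 2, 13]. There the pairs are independent and the link between their two coordinates is lost. Here each pair is intact and the links between successive pairs are lost. Algorithms for fitting dynamical models to unordered data are proposed in [12, 18]. To our knowledge, neither the rate nor the efficiency bound is known for the present problem.

In this paper we determine both, for equally spaced sites. The optimal asymptotic variance for $\rho$ is
$$\frac{24}{\pi^2}\,(1-\rho^2)^2\,\frac{\log n}{n}.$$
Thus a scatterplot of $n$ points is worth $\pi^2n/(24\log n)$ observations with known sites. Heuristically, the points occupy about $n/\log n$ cells of side $n^{-1/2}$, as does a planar random walk [7], and each occupied cell carries a bounded amount of information.

The proofs use Nummelin's splitting [15], rearrangements of a Markov path in the spirit of [6], and Kac's moment method for additive functionals [4, 14]. The main step is to combine them into an approximation of the conditional expectation of the score given the unordered points.

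Section 2 bounds the Fisher information. Section 3 gives a rate-optimal estimator of the microergodic parameters. Section 4 gives the efficient estimator of $\rho$ and its asymptotic distribution. Section 5 lists open problems. The two technical lemmas are proved in the appendix.

## 2. Fisher information of the scatterplot

Let $\phi_t$ be the density of $\mathcal N(0,tI)$ on $\mathbb R^2$, and let $Ph=\phi_1*h$. Constants $c,C>0$ do not depend on $n\ge2$. We write
$$\delta_n=\sqrt{\frac{\log n}{n}},\qquad g=\frac{\log n}{2\pi},\qquad B_0=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

As in [19], $Z$ is a centred bivariate Gaussian process on $[0,1]$ with
$$\operatorname{Cov}(Z(s),Z(s'))=e^{-\theta|s-s'|}A,\qquad A=\begin{pmatrix}\sigma_1^2&\rho\sigma_1\sigma_2\\ \rho\sigma_1\sigma_2&\sigma_2^2\end{pmatrix},$$
where $\theta,\sigma_1,\sigma_2>0$ and $|\rho|<1$ are all unknown. Its law is $\mathbb P$. Knowing the microergodic parameters amounts to knowing $M=\theta A$. We observe the unordered set
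$$\mathcal X_n=\{Z(j/n):0\le j\le n\}.$$

For a positive definite matrix $M'$ with correlation $\rho(M')$, put
$$\Lambda_{M'}=\operatorname{diag}(M'_{11},M'_{22})^{1/2}\,(I+\rho(M')B_0)^{1/2},\qquad S_j(M')=\sqrt{n/2}\;\Lambda_{M'}^{-1}Z(j/n).$$
Let $M_n=n\sinh(\theta/n)A=M+O(n^{-2})$, $S_j=S_j(M_n)$ and $X_j=S_j-S_{j-1}$. Whatever $A$ is, $(S_j)$ is a stationary autoregression with coefficient $e^{-\theta/n}$ and innovation covariance $e^{-\theta/n}I$.

Set $c_0=c_n=e^{\theta/n}-1$ and $c_j=2\cosh(\theta/n)-2$ for $0<j<n$. Let $\mathbb Q$ be the law under which $S_0\sim\mathcal N(0,I/c_0)$ and the $X_j\sim\mathcal N(0,I)$ are independent. Expanding the squares in the two densities gives
$$\ell_n:=\frac{d\mathbb P}{d\mathbb Q}=e^\theta(1+e^{-\theta/n})\exp\Big(-\frac12\sum_{j=1}^nc_j|S_j|^2\Big)\le2e^\theta. \tag{1}$$

For symmetric $B$, let $\mathbb P_B$ be the law obtained by replacing $A$ with $A_B=\Lambda_Ae^B\Lambda_A^\top$. Then
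$$\frac{d\mathbb P_B}{d\mathbb P}=\prod_{j=1}^ne^{-\frac12X_j^\top(e^{-B}-I)X_j-\frac12\operatorname{tr}B}\times e^{-\frac12\sum_{j=0}^nc_jS_j^\top(e^{-B}-I)S_j-\frac12\operatorname{tr}B}. \tag{2}$$
Up to a term that is $O(\|B\|)$ in $L^2(\mathbb P)$, the score of $t\mapsto\mathbb P_{tB}$ at $0$ is therefore
$$T_n(B)=\frac12\sum_{j=1}^n(X_j^\top BX_j-\operatorname{tr}B).$$
The Fisher information $I_n(B)$ of the scatterplot is the second moment of the conditional expectation of the score given $\mathcal X_n$.

Let $\mathcal G_n$ be generated by $S_n-S_0$ and the unordered set $\{S_j-S_0\}$, and put
$$\bar T_n(B)=E_{\mathbb Q}[T_n(B)\mid\mathcal G_n],\qquad J_n(B)=E_{\mathbb Q}\bar T_n(B)^2.$$

**Lemma 2.1.** *We have $J_n(B)\le C\|B\|^2n/\log n$.*

**Theorem 2.2.** *We have $I_n(B)\le C\|B\|^2n/\log n$. For every estimator of $\theta\sigma_1^2$, $\theta\sigma_2^2$ or $\rho$ based on $\mathcal X_n$, the maximal mean squared error over a fixed neighbourhood of $A$ is at least $c\,\delta_n^2$.*

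*Proof.* Both $\ell_n$ and $\mathcal X_n$ are measurable with respect to $\sigma(\mathcal G_n,S_0)$. Conditional expectations given this $\sigma$-algebra are thus the same under $\mathbb P$ and $\mathbb Q$. Jensen's inequality and (1) give $I_n(B)\le C(J_n(B)+\|B\|^2)$, and Lemma 2.1 applies.

Along $t\mapsto A_{tI}$ the variances are multiplied by $e^t$. Along $t\mapsto A_{tB_0}$ the correlation is $\rho_t=\tanh(t+\operatorname{artanh}\rho)$. On each curve the information does not depend on $t$. For a parameter $\tau(t)$ and a smooth compactly supported prior density $w$, the van Trees inequality [10] bounds the Bayes risk below by $(\int\tau'w)^2/(I_n(B)+\int w'^2/w)$. This proves the second claim. ∎

## 3. Consistent estimation of the microergodic parameters

Define the periodogram of the scatterplot and a contrast by
$$\Pi_n(\xi)=\frac1n\Big|\sum_{x\in\mathcal X_n}e^{i\sqrt n\,\xi^\top x}\Big|^2,$$
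$$L_n(M')=\int_{\mathbb R^2}e^{-|\xi|^2}\Big\{(\Pi_n(\xi)-1)\,\xi^\top M'\xi+(\Pi_n(\xi)+1)\,e^{-\xi^\top M'\xi}\Big\}d\xi.$$
Let $\tilde M$ minimize $L_n$ over a compact convex set of positive definite matrices that has $M$ in its interior.

We shall use Khas'minskii's bound. If $h\ge0$ is bounded and integrable, then
$$\sup_xE_{\mathbb Q}\Big(\sum_{j=0}^nh(x+S_j-S_0)\Big)^k\le k!\,(C\log n)^k. \tag{3}$$
It follows by ordering the $k$ indices and using the Markov property and $\phi_j\le1/(2\pi j)$.

**Theorem 3.1.** *We have $E_{\mathbb P}\|\tilde M-M\|^2\le C\delta_n^2$.*

*Proof.* Since $\Pi_n\ge0$, the contrast is strongly convex on the compact set, with a deterministic constant. Hence $\|\tilde M-M_n\|\le C\|\nabla L_n(M_n)\|$ for large $n$. By (1), it suffices to bound this gradient in $L^2(\mathbb Q)$.

After the change of variable $\eta=\sqrt2\Lambda_{M_n}^\top\xi$, each entry of the gradient has the form
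$$\frac1n\sum_{j,k=0}^n(h-Ph)(S_k-S_j)-h(0)-Ph(0),$$
where $h$ is even and stays in a bounded subset of the Schwartz space. By telescoping, this equals
$$\frac2n\sum_{k=1}^nD_k-\frac2n\sum_{j<n}Ph(S_n-S_j)+O(1/n),\qquad D_k=\sum_{j<k}\{h(S_k-S_j)-Ph(S_{k-1}-S_j)\}.$$
The second sum is $O(\log n)$ in $L^2$ by (3), and the $D_k$ are martingale differences.

Given $X_k=x$, the variable $D_k$ is distributed as $\sum_{j<k}h_x(S_j-S_0)$, where $h_x=h(x+\cdot)-Ph$. The mean value theorem gives $\|P^lh_x\|_\infty\le C(1+|x|)(1+l)^{-3/2}$. Consequently
$$E_{\mathbb Q}[D_k^2\mid X_k=x]\le2\sum_{j<k}E_{\mathbb Q}|h_x(S_j-S_0)|\sum_{l\ge0}\|P^lh_x\|_\infty\le C(1+|x|)\log n.$$
Summing over $k$ completes the proof. ∎

## 4. Asymptotic distribution

Let $f=(f_1,f_2)^\top$ be the Schwartz function that solves $(f+Pf)(x)=x\,\phi_{1/2}(x)$. Its Fourier transform is
$$\int e^{-i\xi^\top x}f(x)\,dx=\frac{-i\,\xi}{4\cosh(|\xi|^2/4)}.$$
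For a polynomial $\omega$, define
$$\Delta_n^\omega=-\frac4g\int_{\mathbb R^2}\Big(\sum_{j=0}^nf_1(S_j-u)\Big)\Big(\sum_{j=0}^nf_2(S_j-u)\Big)\,\omega\Big(\frac1g\sum_{j=0}^n\phi_{1/2}(S_j-u)\Big)du.$$
This statistic measures local anisotropy and does not depend on the order of the points. The ideal weight is the inverse of the local density. We measure the distance of $\omega$ from it by
$$\varepsilon(\omega)=\int_0^\infty(1-\lambda\omega(\lambda))^2e^{-\lambda}d\lambda.$$
Let $\omega_d$ minimize $\varepsilon$ among polynomials of degree at most $d$ with $\omega(0)=0$. The powers $\lambda^k$, $k\ge2$, span a dense subspace of $L^2(e^{-\lambda}d\lambda)$, so $\varepsilon(\omega_d)\to0$.

**Lemma 4.1.** *Let $\iota=\pi^2/24$. Then $\delta_n^2J_n(B_0)\to\iota$. If $d_n\to\infty$ slowly enough, then $\Delta_n=\Delta_n^{\omega_{d_n}}$ satisfies*
$$\delta_n^2\,E_{\mathbb Q}\big(\bar T_n(B_0)-\Delta_n\big)^2\to0.$$

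The lemma concerns the standard Gaussian random walk, so $d_n$ depends on no parameter. Write $\Delta_n(M')$ for the statistic computed from the points $S_j(M')$. It is a function of $\mathcal X_n$ and $M'$. Let $\check M$ be $\tilde M$ with its entries rounded to multiples of $\delta_n$, let $\check\rho=\rho(\check M)$, and define the one-step estimator
$$\hat\rho=\check\rho+(1-\check\rho^2)\,\frac{24\log n}{\pi^2n}\,\Delta_n(\check M).$$
The rounding is Le Cam's device [3].

**Theorem 4.2.** *As $n\to\infty$,*
$$I_n(B_0)\sim\frac{\pi^2}{24}\,\frac n{\log n}, \tag{4}$$
$$\sqrt{\frac n{\log n}}\,(\hat\rho-\rho)\xrightarrow{\ \mathcal D\ }Y\sim\mathcal N\Big(0,\frac{24}{\pi^2}(1-\rho^2)^2\Big). \tag{5}$$
*Moreover, for all estimators $\rho_n^*$ based on $\mathcal X_n$ and every bounded, continuous, nondecreasing $w:[0,\infty)\to[0,\infty)$,*
$$\lim_{a\to\infty}\liminf_{n\to\infty}\sup_{|t|\le a\delta_n}E_{\mathbb P_{tB_0}}w\big(|\rho_n^*-\rho_t|/\delta_n\big)\ge Ew(|Y|). \tag{6}$$

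*Proof.* **A more informative experiment.** Split the $n$ steps into $K=\lceil\log^3n\rceil$ consecutive blocks whose lengths differ by at most one, and put $m=n/K$. Let $\mathcal B$ be generated by $S_0$ and by the analogues of $\mathcal G_n$ for the blocks. It contains $\sigma(\mathcal G_n,S_0)$, and it does not depend on the matrix used to standardize $Z$.

Under $\mathbb Q$, the variable $\tilde T(B)=E_{\mathbb Q}[T_n(B)\mid\mathcal B]$ is a sum of independent centred block terms $Y_b(B)$. Let $B=O(\delta_n)$. Lemma 2.1 and Jensen's inequality give
$$\sum_bE_{\mathbb Q}Y_b^2=O(1),\qquad\sum_bE_{\mathbb Q}Y_b^4\le CK(m\delta_n^2)^2\to0.$$
By Lyapunov's theorem, $\tilde T(B)$ is asymptotically normal under $\mathbb Q$ along any subsequence on which its variance converges.

The same limit holds under $\mathbb P$. To see this, write $S_j=c_0^{-1/2}\zeta+\sqrt n\,W(j/n)$ under $\mathbb Q$, with $\zeta$ standard normal and $W$ an independent Brownian motion. Each $Y_b$ is an even function of the increments in its block, so it is uncorrelated with their sum. The multivariate Lyapunov theorem then shows that $\tilde T(B)$ is asymptotically independent of $\zeta$ and of any finite set of values of $W$. Since $\ell_n$ converges boundedly to a function of $(\zeta,W)$, weighting by $\ell_n$ does not change the limit.

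Now consider the first product in (2), restricted to one block. Each factor is one plus the score of its step plus a centred term that is $O(\delta_n^2)$ in $L^2(\mathbb Q)$. By independence, the product is one plus the score of the block plus a centred term that is $O(m\delta_n^2)$ in $L^2(\mathbb Q)$. Its conditional expectation is thus $1+Y_b+\epsilon_b$, with independent centred $\epsilon_b$ such that $\sum_bE\epsilon_b^2\to0$. The last factor in (2) is $\mathcal B$-measurable and tends to one in probability. Expanding the logarithm yields
$$\log\frac{d\mathbb P_B}{d\mathbb P}\Big|_{\mathcal B}=\tilde T(B)-\frac12E_{\mathbb Q}\tilde T(B)^2+o_{\mathbb P}(1). \tag{7}$$
In particular, $\mathbb P_B$ and $\mathbb P$ are mutually contiguous on $\mathcal B$.

**Proof of (4) and (6).** Since $\log m\sim\log n$, Lemma 4.1 gives $\delta_n^2E_{\mathbb Q}\tilde T(B_0)^2\to\iota$. The variable $\bar T_n(B_0)$ is an orthogonal projection of $\tilde T(B_0)$ and has asymptotically the same norm. Therefore
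$$\delta_n\big(\tilde T(B_0)-\Delta_n\big)\to0\quad\text{in }L^2(\mathbb Q)\text{ and, by (1), in }L^2(\mathbb P). \tag{8}$$
It follows that $\delta_n\Delta_n\to\mathcal N(0,\iota)$ under $\mathbb P$, and that the score of the scatterplot is $\Delta_n+o(1/\delta_n)$ in $L^2(\mathbb P)$. The fourth moments of $\delta_n\tilde T(B_0)$ are bounded, so second moments converge too. This proves (4).

By (7), the family $\mathbb P_{h\delta_nB_0}$, $h\in\mathbb R$, is locally asymptotically normal on $\mathcal B$ with information $\iota$. In such a family, Hájek's theorem [11] bounds the local minimax risk for $h$ below by the expected loss of a $\mathcal N(0,1/\iota)$ error. Since $\rho_t=\rho+(1-\rho^2)t+O(t^2)$, we obtain (6).

**Proof of (5).** Take a deterministic sequence $M_n'=M+O(\delta_n)$ and write $M_n'=n\sinh(\theta/n)A_B$ with $B=O(\delta_n)$. Direct differentiation gives
$$\rho(M_n')=\rho+(1-\rho^2)B_{12}+O(\delta_n^2).$$
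Also $(A_B)_{\delta_nB_0}=A_{B'}$ with $B'=B+\delta_nB_0+O(\delta_n^2)$. We compute $\log(d\mathbb P_{B'}/d\mathbb P_B)$ on $\mathcal B$ in two ways.

First, the law of $S(M_n')$ under $\mathbb P_B$ is that of $S$ under $\mathbb P$. By (7), (8) and contiguity, the logarithm equals $\delta_n\Delta_n(M_n')-\iota/2+o_{\mathbb P}(1)$.

Second, reflection in a coordinate axis shows that $\tilde T(B_0)$ is orthogonal in $L^2(\mathbb Q)$ to $\tilde T(D)$ for every diagonal $D$. Subtracting two instances of (7), we find that the logarithm equals $\delta_n\Delta_n-\iota B_{12}/\delta_n-\iota/2+o_{\mathbb P}(1)$.

Comparing the two expressions gives
$$\rho(M_n')+(1-\rho(M_n')^2)\frac{\delta_n^2}{\iota}\Delta_n(M_n')=\rho+(1-\rho^2)\frac{\delta_n^2}{\iota}\Delta_n+o_{\mathbb P}(\delta_n).$$
By Theorem 3.1, with probability arbitrarily close to one, $\check M$ is one of a bounded number of grid points at distance $O(\delta_n)$ from $M$. The last display therefore holds with $\check M$ in place of $M_n'$, and (5) follows. ∎

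## 5. Concluding remarks

All the microergodic parameters remain estimable when the sites are discarded, and the mean squared error is multiplied by a factor of order $\log n$. For $\rho$, the asymptotic variance is multiplied by exactly $(24/\pi^2)\log n$.

Unlike the limit law in [19], this conclusion depends on the design. Suppose that each site $j/n$, $j<n$, has a twin at $j/n+n^{-10}$. With probability tending to one, the twins are exactly the pairs of points of the scatterplot at distance less than $n^{-4}$. Their squared differences then estimate $M$ at rate $n^{-1/2}$.

Several questions remain open. For $\theta\sigma_1^2$ and $\theta\sigma_2^2$ we have found the optimal rate but not the optimal constant. We have not quantified how fast $d_n$ may grow, nor studied finite samples. Random sites and smoother Matérn models would also be of interest.

## Appendix

Here $S$ is a random walk with standard Gaussian steps. Write $e_j=(S_{j-1},S_j)$ and $(x,y)-u=(x-u,y-u)$. Put
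$$p(x,y)=\phi_1(y-x),\qquad q=\phi_{1/2},\qquad\chi(x,y)=\phi_{1/4}\Big(\frac{x+y}2\Big),\qquad G_z=\sum_{k\ge1}z^k\phi_k.$$
Then $(\chi p)(x,y)=q(x)q(y)$ and $G_z(0)=-\log(1-z)/(2\pi)$. We repeatedly use
$$\sum_{k\ge1}k^{-1-a}e^{-|x|^2/(4k)}\le C_a(1+|x|)^{-2a},\qquad a>0. \tag{9}$$
Let $N$ be independent of the walk, with $\Pr(N=k)=n^{-1}(1-1/n)^k$ for $k\ge0$. It is $\mathcal G_N$-measurable. We write $Y\simeq Y'$ when $E[Y\mid\mathcal G_N]=E[Y'\mid\mathcal G_N]$.

### A.1. Proof of Lemma 2.1

Let $\|B\|\le1$ and $z=1-1/n$. Run the walk for $N$ steps, with $S_0$ uniform on $[0,1)^2$. Given the walk, mark its steps independently: step $j$ receives the mark $u\in\mathbb Z^2$ with probability $\kappa\chi(e_j-u)$, and otherwise stays unmarked. The constant $\kappa>0$ is chosen so that these probabilities sum to at most one.

In the density of the marked path, a step $(x,y)$ marked $u$ has weight $\kappa q(x-u)q(y-u)$. The weight of every step, marked or not, is symmetric in $(x,y)$. This has three consequences.

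- **Regeneration.** After a step marked $u$, the future is independent of the past. Translated by $-u$, it is a marked walk with starting point $\beta\sim q$ and length distributed as $N$. Call its law $\mathbf P$.
- **Reversal.** Modulo lattice translations, the marked path is reversible. Its law is also preserved by reversing the piece between the $l$-th and $i$-th steps marked $u$. This last operation leaves the data generating $\mathcal G_N$ unchanged.
- **Palm formula.** Sum over all marked steps, translating the path so that the mark is $0$. The resulting measure has mass $\kappa EN\le n$. Under it, the future and the reversed past are independent with law $\mathbf P$. Indeed, the sum over $u$ turns the law of $S_0$ into Lebesgue measure, and $z^N$ factorizes.

Let $N_u$ be the number of steps marked $u$. Write them in time order as $(u+\alpha_i,u+\beta_i)$, and put
$$V_u=\sum_i\alpha_i^\top B\beta_i,\qquad W_u^+=\frac{\sum_{l<i}\beta_l^\top B\beta_i}{N_u-1},\qquad W_u^-=\frac{\sum_{l<i}\alpha_l^\top B\alpha_i}{N_u-1},$$
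with $W_u^\pm=0$ if $N_u\le1$.

For a step with increment $X$ and midpoint $u+\zeta$, we have $\alpha^\top B\beta=\zeta^\top B\zeta-X^\top BX/4$. Averaging $\sum_uV_u$ over the marks and $S_0$ therefore gives $-\kappa T_N(B)/2$.

Reversal between the $l$-th and $i$-th steps marked $u$ exchanges $\beta_l$ and $\alpha_i$. It turns $\alpha_l^\top B\beta_l+\alpha_i^\top B\beta_i$ into $\alpha_l^\top B\alpha_i+\beta_l^\top B\beta_i$. Summing over $l<i$, we obtain the basic identity
$$T_N(B)\simeq-\frac2\kappa\sum_u\big(W_u^++W_u^-+V_u\mathbf 1_{N_u=1}\big). \tag{10}$$

**Lemma A.1.** *Let $\gamma=1+\kappa g$, and let $\mathsf N$ be geometric on $\{1,2,\dots\}$ with mean $\gamma$. There is an absolute constant $C$ such that, for every function $\mu$ of polynomial growth,*
$$E\Big(\sum_u\mu(N_u)W_u^\pm\Big)^2\le C\,\frac ng\,E\Big[\mu(\mathsf N)^2\Big(1+\frac{\sqrt\gamma}{\mathsf N}\Big)\Big],\qquad E\Big(\sum_uV_u\mathbf 1_{N_u=1}\Big)^2\le\frac{Cn}{g^{3/2}}.$$

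*Proof.* **One mark.** Under $\mathbf P$, the number of steps marked $x$ has mean $\gamma_x=\kappa G_z(x)$. Its product with $\beta$ has mean
$$H_x=\kappa\sum_{k\ge1}z^k\frac x{2k}\phi_k(x).$$
For $x\ne0$, the bound (9), the inequality $z^k\le n/k$ and Cauchy–Schwarz give
$$|H_x|\le C\min(|x|^{-1},n|x|^{-3}),\qquad|H_x|^2/\gamma_x\le C|x|^{-2}. \tag{11}$$

Let $R$ be the event that the mark $0$ occurs. Given $R$ and $\beta$, it occurs $\gamma=1+\gamma_0$ times on average. Hence $\mathbf P(R^c)=1/\gamma$. Since $H_0=0$, the variable $\beta$ is centred on both $R$ and $R^c$. In the same way,
$$\mathbf E[|\beta|^2\mid R^c]=\gamma-\kappa\sum_{k\ge1}z^k\phi_k(0)\Big(1-\frac1{2k}\Big)\le C. \tag{12}$$
Put $\pi_u=\Pr(N_u\ge1)$. Given $N_u\ge1$, the variable $N_u$ is distributed as $\mathsf N$. Thus $\sum_u\pi_u\le n/\gamma$.

**Two marks.** Fix $x\ne0$ and list, under $\mathbf P$, the successive marks that equal $0$ or $x$. This word starts with $0$, starts with $x$, or is empty. Let $s,t,1-s-t$ be the probabilities of these three events, and let $m_0,m_x,m_\varnothing$ be the integrals of $\beta$ over them. Regeneration gives
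$$s\gamma+t\gamma_x=\gamma-1,\qquad s\gamma_x+t\gamma=\gamma_x,\qquad m_0\gamma+m_x\gamma_x=0,\qquad m_0\gamma_x+m_x\gamma=H_x.$$
With $D=\gamma^2-\gamma_x^2$, the solution is
$$t=\frac{\gamma_x}D,\qquad1-s-t=\frac1{\gamma+\gamma_x},\qquad m_0=-tH_x,\qquad m_x=\frac\gamma DH_x,\qquad m_\varnothing=-\frac{H_x}{\gamma+\gamma_x}.$$

Let $\bar\beta$ be the conditional mean of $\beta$ given the word. By regeneration it depends only on which of the three events occurs. Since $s\ge\kappa z\phi_1(0)\ge c$ and $\gamma-\gamma_x\ge1$, (11) yields
$$\mathbf E|\bar\beta|^2=|H_x|^2\Big(\frac{t^2}s+\frac{\gamma^2}{\gamma_xD}+\frac1{\gamma+\gamma_x}\Big)\le C|H_x|^2\Big(1+\frac1{\gamma_x}\Big)\le\frac C{|x|^2}.$$
The word determines $R$, so $\bar\beta$ is centred on $R$ and on $R^c$. Using (12) as well,
$$a:=\mathbf E[|\bar\beta|^2\mid R]\le\frac C{|x|^2},\qquad a':=\mathbf E[|\bar\beta|^2\mid R^c]\le C\min\Big(1,\frac\gamma{|x|^2}\Big)\le\frac{C\sqrt\gamma}{|x|}.$$

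**First inequality.** Let $v=u+x$, and condition on the word formed by the marks $u$ and $v$. This fixes $N_u$ and $N_v$ and makes all the corresponding $\beta$'s independent. Hence
$$E[\mu(N_u)W_u^+\,\mu(N_v)W_v^+]=E[\mu(N_u)\bar W_u\,\mu(N_v)\bar W_v],$$
where $\bar W$ is $W^+$ with each $\beta$ replaced by its conditional mean.

Now condition on $N_u=k\ge2$ alone. The pieces of path that follow the $k$ steps marked $u$ are independent. The first $k-1$ are conditioned on $R$ and the last on $R^c$. The $\bar\beta_i$ are thus independent and centred, and
$$E[\bar W_u^2\mid N_u=k]\le C\Big(a^2+\frac{aa'}k\Big)\le\frac C{|x|^3}\Big(1+\frac{\sqrt\gamma}k\Big).$$
The same argument with $\beta$ in place of $\bar\beta$ gives $E[(W_u^+)^2\mid N_u]\le C$.

By Cauchy–Schwarz, the $(u,v)$ term of the expanded square is therefore at most
$$C(1+|u-v|)^{-3}\sqrt{\pi_u\pi_v}\;E[\mu(\mathsf N)^2(1+\sqrt\gamma/\mathsf N)].$$
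Summing over $u$ and $v$ proves the inequality for $W^+$. Time reversal gives it for $W^-$.

**Second inequality.** By the Palm formula and (12), the diagonal terms sum to at most $n\,\mathbf E[|\beta|^2;R^c]^2\le Cn/\gamma^2$.

In an off-diagonal term, the two marked steps cut the path into three pieces. Each outer piece contributes a factor of norm $|m_\varnothing|\le|H_x|/\gamma$. The middle piece is symmetric under reversal combined with the point reflection exchanging the two marks. By Cauchy–Schwarz it contributes at most $\mathbf E[|\beta|^2;\text{the word starts with }x]\le C\sqrt t$. Moreover
$$1/t\ge\gamma-\gamma_x\ge c\sum_{k\le\min(|x|^2,n)}1/k.$$
By (11), the off-diagonal terms sum to at most $Cn\gamma^{-2}\sum_x|H_x|^2\sqrt t\le Cn\gamma^{-2}\sqrt{\log n}$. ∎

We can now prove Lemma 2.1. Since $E[1/\mathsf N]=(\log\gamma)/(\gamma-1)$, identity (10) and Lemma A.1 with $\mu=1$ give $EJ_N\le Cn/g$.

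Revealing separately the unordered set and the displacement of two consecutive pieces of the walk shows that $J_{k+l}\le J_k+J_l$. Hence
$$J_n\le\frac2{n+1}\sum_{k=0}^nJ_k\le8\,EJ_N, \tag{13}$$
because $\Pr(N=k)\ge1/(4n)$ for $k\le n$. ∎

### A.2. A moment lemma

Let $\nu(de)=p(x,y)\,dx\,dy$, and let $\mathsf R$ be the rotation by $\pi/2$. We use the following terms for a function $\Psi$ of $k$ steps $(x_i,y_i)$, and call $k$ its order.

- It is *admissible* if $|\Psi|\le C\prod_i(1+|x_i|+|y_i|)^{-20}e^{C|y_i-x_i|}$.
- It is *alternating* if applying $\mathsf R$ to all its arguments changes its sign.
- Its $i$-th variable is *centred* if its $\nu$-integral in that variable vanishes identically.

Put
$$U_n[\Psi]=\int_{\mathbb R^2}\sum_{1\le j_1<\dots<j_k\le n}\Psi(e_{j_1}-u,\dots,e_{j_k}-u)\,du.$$

An admissible $\mathbb R^2$-valued function of one step is *equivariant* if $\varphi(\mathsf Re)=\mathsf R\varphi(e)$. It is then centred. For equivariant $\varphi,\psi$, define the symmetric bilinear bracket
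$$\langle\varphi,\psi\rangle_k=g^{-k-1}\int\sum\varphi(e_j-u)^\top B_0\,\psi(e_{j'}-u)\prod_{i=1}^k\chi(e_{j_i}-u)\,du,$$
where the sum is over distinct indices, up to $n$ or up to $N$. It is $g^{-k-1}$ times a sum of statistics $U[\Psi]$, with $\Psi$ alternating, of order $k+2$, and with two centred variables.

For centred admissible scalar functions of one step, define the marginals $\varphi^{\rm in}(x)=\int\varphi p\,dy$ and $\varphi^{\rm out}(y)=\int\varphi p\,dx$, and the form
$$\mathcal C(\varphi,\psi)=\int\varphi\psi\,d\nu+\sum_{l\ge0}\int\big(\varphi^{\rm out}P^l\psi^{\rm in}+\psi^{\rm out}P^l\varphi^{\rm in}\big).$$
The marginals have Fourier transforms that are $O(\min(1,|\xi|))$. Hence the series converges absolutely, and $r\mapsto\mathcal C(\varphi,\psi(\cdot-r))$ has a bounded Fourier transform. The form is positive semidefinite, because
$$\mathcal C(\varphi,\varphi)=\lim_n\frac1n\int E\Big(\sum_{j\le n}\varphi(e_j-u)\Big)^2du.$$
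For vector functions, let $\mathcal C_r(\varphi,\psi)$ be the matrix with entries $\mathcal C(\varphi_a,\psi_b(\cdot-r))$.

**Lemma A.2.** *Let $\Psi,\Psi'$ be admissible and alternating, of orders $k,k'$, with at least $d,d'$ centred variables. Put $s=k+k'-1-\lceil(d+d')/2\rceil$. Then*
$$\frac{E\,U_n[\Psi]U_n[\Psi']}{ng^s}\qquad\text{and}\qquad\frac{E\,U_N[\Psi]U_N[\Psi']}{ng^s}$$
*converge to the same finite limit. For brackets, with either horizon,*
$$\frac gnE\langle\varphi,\psi\rangle_k\langle\varphi,\psi\rangle_l\to(k+l+2)!\int\operatorname{tr}\big[\mathcal C_r(\varphi,\varphi)^\top B_0\mathcal C_r(\psi,\psi)B_0+\mathcal C_r(\varphi,\psi)^\top B_0\mathcal C_r(\psi,\varphi)B_0\big]dr. \tag{14}$$

*Proof.* For complex $|z|<1$, let $F(z)=(1-z)^2\sum_mz^mE\,U_m[\Psi]U_m[\Psi']$. Call $r$ the difference between the two integration variables $u$.

Merge the two lists of indices in time order. When an index belongs to both, write its two copies consecutively. Consecutive entries are joined by $k+k'-1$ *links*. A link between two copies identifies the two steps. Any other link, summed over the time gap, contributes a Dirac mass plus $G_z$, evaluated at the displacement from the end of one step to the start of the next. The times before the first index and after the last contribute $(1-z)^{-2}$.

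Thus $F(z)$ is a finite sum, over interlacings, of integrals with respect to $dr$ and $\nu$ of $\Psi\,\Psi'(\cdot-r)$ times the links and a fixed power of $z$. Use coordinates centred at $0$ for the first list and at $r$ for the second. Split the factors $G_z$ as follows:
$$G_z(0)+\{G_z(h)-G_z(0)\}\ \text{ within a list},\qquad G_z(r)+\{G_z(r+h)-G_z(r)\}\ \text{ between the lists}.$$
Here $h$ is a difference of two local coordinates. Expand the product at fixed $r$, and call $G_z(0)$ and $G_z(r)$ the *constant* links.

A term vanishes if some centred variable meets only constant links. Each link meets two variables, so a nonzero term has at most $s$ constant links. Let $K(z,r)$ be such a term without its constant links. We claim that
$$|K(z,r)|\le C(1+|r|)^{-3}\qquad\text{uniformly in }|z|<1. \tag{15}$$

By (9), $|\nabla^jG_z(x)|\le C(1+|x|)^{-j}$ for $j=1,2,3$. In particular, each brace is at most $C|h|$. If the two lists are joined by an identification or a Dirac mass, (15) follows from admissibility.

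Otherwise, apply Taylor's formula to the braces between the lists. Their product is a polynomial of degree at most two in the local coordinates, plus an error at most $C(1+|r|)^{-3}\prod(1+|h|)^6$. The error is integrable by admissibility. For each monomial the integral factorizes over the two lists, and the monomial has degree $0$ or $1$ in one of them. The links within that list are rotation invariant. The corresponding factor therefore vanishes, by applying $\mathsf R$ in degree $0$ and $\mathsf R^2$ in degree $1$. This proves (15).

On the circle $|z|=1-1/n$ we have $|G_z|\le g$, so $|F(z)|\le Cg^s$. Suppose in addition that $|1-z|\le a/n$, with $a$ fixed. For fixed $r$, the ratios $G_z(0)/g$ and $G_z(r)/g$ tend to one, and $K(z,r)$ converges to its value at $z=1$. By (15) and dominated convergence, $F(z)/g^s$ converges uniformly on these arcs to a constant $F_\infty$.

For the horizon $N$, the expectation is $nF(1-1/n)\,$, so the limit is $F_\infty$. For the horizon $n$, Cauchy's formula gives
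$$E\,U_n[\Psi]U_n[\Psi']-(n+1)g^sF_\infty=\frac1{2\pi i}\oint\frac{F(z)-g^sF_\infty}{(1-z)^2z^{n+1}}\,dz=o(ng^s).$$
Here we used that $|1-z|^{-2}$ has integral $O(n)$ on the circle and $O(n/a)$ outside the arc.

For brackets, only terms with exactly two nonconstant links survive in the limit. These links must match the four centred variables in pairs. The matching within the lists vanishes, by the degree $0$ case above. In each of the other two matchings, a pair contributes an entry of $\mathcal C_r$, through its identification and its two time orders. Each $\chi$ integrates to one. The two pairs and the $k+l$ remaining variables can be ordered in $(k+l+2)!$ ways. This gives (14). ∎

Apply Plancherel's theorem and the Cauchy–Schwarz inequality for cross-spectral densities to (14). Since the spectral densities of $\varphi$ are bounded, we get
$$\lim\frac gnE\langle\varphi,\psi\rangle_k^2\le C_{\varphi,k}\{\mathcal C(\psi_1,\psi_1)+\mathcal C(\psi_2,\psi_2)\}. \tag{16}$$

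### A.3. Proof of Lemma 4.1

Take $B=B_0$. Fix a polynomial $\omega(\lambda)=\sum_{k\ge1}a_k\lambda^k$ with $\varepsilon=\varepsilon(\omega)\le1$. Call a statistic *negligible* if its second moment is $o(n/g)$. By Lemma A.2, for admissible alternating $\Psi$, the statistic $g^{-k-1}U[\Psi]$ is negligible in each of these cases:

- (a) $\Psi$ has order $k+2$ and three centred variables;
- (b) $\Psi$ has order $k+1$ and a centred variable;
- (c) $\Psi$ has order at most $k$.

**Step 1: polynomial weights.** Let
$$\mu(m)=1-\sum_ka_k(\kappa g)^{-k-1}(m-1)(m-2)\cdots(m-k-1).$$
The variable $\mathsf N/\gamma$ converges, with all its moments, to a standard exponential variable. Hence $E\mu(\mathsf N)^2\to\varepsilon$. Also $E[\mu(\mathsf N)^2/\mathsf N]=O(\gamma^{-1}\log\gamma)$.

The product $(N_u-2)\cdots(N_u-k-1)$ counts the ordered choices of $k$ further steps marked $u$. Averaging $\sum_u(1-\mu(N_u))W_u^\pm$ over the marks and $S_0$ therefore gives $\frac\kappa2\sum_ka_k\langle\varphi^\pm,\varphi^\pm\rangle_k$, where
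$$\varphi^+(x,y)=y\,\chi(x,y),\qquad\varphi^-(x,y)=x\,\chi(x,y).$$
By (10) and Lemma A.1,
$$T_N\simeq-\sum_ka_k\big(\langle\varphi^+,\varphi^+\rangle_k+\langle\varphi^-,\varphi^-\rangle_k\big)+\mathcal E,\qquad\limsup\frac gnE\mathcal E^2\le C\varepsilon, \tag{17}$$
where $C$ does not depend on $\omega$.

**Step 2: from steps to points.** Regard $f$ as the function $(x,y)\mapsto f(y)$. We show that, for $k\ge1$,
$$\langle\varphi^\pm,\varphi^\pm\rangle_k\simeq\langle f,f\rangle_k+\text{a negligible term}. \tag{18}$$

Let $\mathcal D$ be the linear span of the functions $a(x)b(y)/p(x,y)$, where $a$ and $b$ are bounded, compactly supported and of integral zero. Let $\varphi$ and $\eta$ be equivariant, with the components of $\eta$ in $\mathcal D$.

In each summand of $\langle\varphi,\eta\rangle_k$, let $j<j'$ be the two indices that carry $\eta$ and the first factor $\chi$. Change variables by reversing $S_j,\dots,S_{j'-1}$. This preserves Lebesgue measure, the data generating $\mathcal G_N$, and the product of the densities of the other steps. Write the new steps $j$ and $j'$, translated by $-u$, as $(x,y)$ and $(x',y')$. The two factors $\eta$ and $\chi$ are replaced by
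$$\frac{(\eta p)(x,x')\,q(y)q(y')}{p(x,y)\,p(x',y')}\qquad\text{or}\qquad\frac{q(x)q(x')\,(\eta p)(y,y')}{p(x,y)\,p(x',y')},$$
according to which came first. These kernels are admissible and centred in both steps. Factors carried by steps between $j$ and $j'$ only have their order and their two arguments reversed. The factor $\varphi$ thus stays centred, and the whole kernel stays alternating. By (a), $E[\langle\varphi,\eta\rangle_k\mid\mathcal G_N]$ is negligible.

The difference of the two brackets in (18) is $\langle\varphi^\pm+f,\varphi^\pm-f\rangle_k$. By (16), it remains to approximate each component $\psi$ of $\varphi^\pm-f$ by elements of $\mathcal D$ in the seminorm defined by $\mathcal C$. Averaging over the four powers of $\mathsf R$ then makes the approximation equivariant.

The equation $f+Pf=xq$ says that $\psi^{\rm out}=-\psi^{\rm in}$. Call this Schwartz function $b$. For an integer $L$, put $\psi_L=\int\psi(\cdot-v)\phi_L(v)\,dv$ and $h=\sum_{l=0}^{L-1}P^lb$, and write
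$$\psi=\psi_L+\{h(y)-h(x)\}+\psi_0.$$
The spectral density of $\psi_L$ is that of $\psi$ multiplied by $e^{-L|\xi|^2}$, so $\mathcal C(\psi_L,\psi_L)\to0$ as $L\to\infty$. The middle term has marginals $\pm(h-Ph)=\pm(b-P^Lb)$. Its seminorm is zero, as the series defining $\mathcal C$ telescopes. Both marginals of the admissible function $\psi_0$ vanish, and on such functions the seminorm is the norm of $L^2(\nu)$.

It is therefore enough to show that $\psi_0$ lies in the $L^2(\nu)$-closure of $\mathcal D$. A function in $L^2(\nu)$ that is orthogonal to $\mathcal D$ has the form $h_1(x)+h_2(y)$. Its square has uniformly bounded integrals over products of equal or adjacent unit squares. The integrals of $|h_1|$ and $|h_2|$ over unit squares hence grow at most linearly. Fubini's theorem now applies, and shows that this function is orthogonal to $\psi_0$. This proves (18).

**Step 3: a symmetric statistic.** Let $\Delta'$ be $\Delta^\omega$ with its sums starting at $j=1$, with horizon $n$ or $N$ and always with $g=(\log n)/(2\pi)$. It is measurable with respect to $\mathcal G_n$ or $\mathcal G_N$, respectively.

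In $\langle f,f\rangle_k$, replace each $\chi(x,y)$ by $q(y)$. Their difference is centred, so the change is negligible by (a). Next drop the requirement that the indices be distinct. A single coincidence leaves a centred variable, since $f$ and $f_1f_2$ have integral zero. The added terms are thus negligible by (b) and (c). Hence, for both horizons,
$$\Delta'=-2\sum_ka_k\langle f,f\rangle_k+\text{a negligible term}.$$
Together with (17) and (18), this gives
$$\limsup\frac gnE(\bar T_N-\Delta'_N)^2\le C\varepsilon. \tag{19}$$

**Step 4: the constant.** The Fourier transform of $r\mapsto\mathcal C_r(f,f)$ is
$$\frac{\xi\xi^\top}{16\cosh^2(|\xi|^2/4)}\cdot\frac{1+e^{-|\xi|^2/2}}{1-e^{-|\xi|^2/2}}=\frac{\xi\xi^\top}{8\sinh(|\xi|^2/2)}.$$
Plancherel's theorem, polar coordinates and $\int_0^\infty t^2\sinh^{-2}t\,dt=\pi^2/6$ give
$$\int\operatorname{tr}\big[\mathcal C_r(f,f)^\top B_0\,\mathcal C_r(f,f)B_0\big]dr=\frac1{4\pi^2}\int\frac{(2\xi_1\xi_2)^2}{64\sinh^2(|\xi|^2/2)}\,d\xi=\frac\pi{384}.$$
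By (14), for both horizons,
$$\frac gnE\Delta'^2\to\frac{8\pi}{384}\sum_{k,l}a_ka_l(k+l+2)!=\frac\pi{48}\int_0^\infty\lambda^2\omega(\lambda)^2e^{-\lambda}d\lambda=\frac\pi{48}+O(\sqrt\varepsilon). \tag{20}$$
Since $\varepsilon$ can be made arbitrarily small, (19) and (20) imply
$$EJ_N\sim\frac{\pi n}{48g}=\frac{\iota\,n}{\log n}.$$

**Step 5: fixed horizon.** By monotonicity in $z$, the last relation gives $\sum_kz^kJ_k\sim\iota(1-z)^{-2}/|\log(1-z)|$ as $z\uparrow1$. Since $J_k\ge0$, Karamata's Tauberian theorem [9, XIII.5] yields $\sum_{k\le n}J_k\sim\iota n^2/(2\log n)$. The first inequality in (13) then gives $\limsup gJ_n/n\le\pi/48$.

We have $T_n=U_n[\Psi]$ for the centred alternating function $\Psi=(y-x)_1(y-x)_2\,\chi$. Expand $\Delta'$ according to the coincidences among its indices. The coefficient of $a_kg^{-k-1}$ consists of kernels of order $k+2$ with two centred variables, and of kernels of lower order. In each case Lemma A.2 applies to the product with $T$, with $s\le k$. Thus $(g/n)E[T\Delta']$ has the same limit for both horizons.

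For the horizon $N$ we have $E[T_N\Delta'_N]=E[\bar T_N\Delta'_N]$. By (19) and (20), the common limit is therefore $\pi/48+O(\sqrt\varepsilon)$. Consequently
$$\limsup\frac gnE(\bar T_n-\Delta'_n)^2=\limsup\frac gn\big(J_n-2E[T_n\Delta_n']+E\Delta_n'^2\big)\le C\sqrt\varepsilon.$$
With (20), and letting $\varepsilon\to0$, this proves $\delta_n^2J_n\to\iota$.

Finally, every term of $\Delta_n^\omega-\Delta_n'$ contains a Schwartz function of $S_0-u$. By (3) and Minkowski's inequality, its $L^2$ norm is at most a power of $\log n$, so it is negligible. Taking $\omega=\omega_d$ and using a diagonal argument in $d$ completes the proof. ∎

## References

[1] F. Bachoc, E. Porcu, M. Bevilacqua, R. Furrer, T. Faouzi, Asymptotically equivalent prediction in multivariate geostatistics, Bernoulli 28 (2022).

[2] Z. Bai, T. Hsing, The broken sample problem, Probab. Theory Related Fields 131 (2005).

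[3] L. Le Cam, G. L. Yang, Asymptotics in Statistics: Some Basic Concepts, 2nd ed., Springer, 2000.

[4] D. A. Darling, M. Kac, On occupation times for Markoff processes, Trans. Amer. Math. Soc. 84 (1957).

[5] M. H. DeGroot, P. K. Goel, Estimation of the correlation coefficient from a broken random sample, Ann. Statist. 8 (1980).

[6] P. Diaconis, D. Freedman, De Finetti's theorem for Markov chains, Ann. Probab. 8 (1980).

[7] A. Dvoretzky, P. Erdős, Some problems on random walk in space, Proc. Second Berkeley Symp., 1951.

[8] P. A. Ernst, L. A. Shepp, A. J. Wyner, Yule's "nonsense correlation" solved!, Ann. Statist. 45 (2017).

[9] W. Feller, An Introduction to Probability Theory and Its Applications, vol. II, 2nd ed., Wiley, 1971.

[10] R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995).

[11] J. Hájek, Local asymptotic minimax and admissibility in estimation, Proc. Sixth Berkeley Symp., 1972.

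[12] T.-K. Huang, J. Schneider, Learning linear dynamical systems without sequence information, Proc. ICML, 2009.

[13] S. Jiao, Y. Wu, J. Xu, The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions, arXiv:2503.14619.

[14] Y. Kasahara, S. Kotani, On limit processes for a class of additive functionals of recurrent diffusion processes, Z. Wahrsch. Verw. Gebiete 49 (1979).

[15] E. Nummelin, A splitting technique for Harris recurrent Markov chains, Z. Wahrsch. Verw. Gebiete 43 (1978).

[16] A. B. Simas, J. Wallin, Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling, arXiv:2610.09105.

[17] M. L. Stein, Interpolation of Spatial Data, Springer, 1999.

[18] L. V. Tran, T. Tran, P. Nguyen, Robust SDE parameter estimation under missing time information setting, arXiv:2601.20268.

[19] D. Velandia, F. Bachoc, M. Bevilacqua, X. Gendre, J.-M. Loubes, Maximum likelihood estimation for a bivariate Gaussian process under fixed domain asymptotics, arXiv:1603.09059.

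[20] Z. Ying, Asymptotic properties of a maximum likelihood estimator with data from a Gaussian process, J. Multivariate Anal. 36 (1991).
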